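# On the Price of Reducing Multiclass Vector Machines to Independent Binary Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much can be lost when a $k$-class support vector machine is replaced by independently trained binary machines in the same feature space. We compare the direct machine of Crammer and Singer with every output code and every decoding rule, including rules that read real-valued confidences and know the distribution. On problems with multiclass hinge loss $\eta$ the direct machine guarantees accuracy $1-\eta$. We show that the best guarantee of any reduction, even with unlimited data, is exactly $1/(1+(k-1)\eta)$ whenever $(k-1)\eta$ is an integer. Thus the direct machine can be almost always right while every reduction is almost always wrong. On separable problems with $m$ examples in $\mathbb R^n$ the direct machine has expected error at most $kn/m$. We show that in high dimension the best rate of any reduction is of order $k^2n/m$. For decoders that use binary decisions, this lower bound extends to all convex losses and to data-dependent codes.

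**Keywords:** Multiclass problems, SVM, Output codes, Lower bounds

## 1. Introduction

There are two ways to obtain a multiclass predictor from support vector machines (SVM). One is to train a collection of binary machines, each on its own relabeling of the classes, and to decode their outputs. One-against-rest, all-pairs, label trees and error-correcting codes are of this kind. The other is to train all the classes in one optimization problem. Crammer and Singer (2001) gave a practical machine of the second kind. They argued that independent binary problems miss the correlations between classes, and they expected the benefit of joint training to grow with the number of classes.

Whether this is so has been disputed. Rifkin and Klautau (2004) found that well-tuned binary machines are as accurate in experiments, and Hsu and Lin (2002) recommended all-pairs methods. It is easy to make a particular reduction fail. However, there are exponentially many binary problems to choose from, and their outputs can be combined in any way. The failure of one reduction leaves open that a better code, or a better decoder, recovers all the guarantees of the direct machine.

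In this paper we show that none does, and we find the size of the loss. In Section 3 we construct problems on which the direct machine errs with probability about $1/\sqrt k$, while all the binary SVMs together identify the label with probability only about $1/\sqrt k$. The same problems defeat the machine of Weston and Watkins (1999). Hence the single slack variable per example, which Crammer and Singer introduced for compactness, is essential to the advantage. In Section 4 we match this bound exactly with a decoder for all-pairs. In Section 5 we turn to separable problems and show that reductions need $\Theta(k)$ times more examples. In Section 6 we extend this lower bound to other binary learners. We conclude in Section 7.

**Related work** Output codes are due to Dietterich and Bakiri (1995). Allwein et al. (2000) allowed zero entries and real-valued decoding, and bounded the multiclass error by the binary losses. Bounds of this type, surveyed by Beygelzimer et al. (2016), describe what particular reductions achieve. The closest work to ours is that of Daniely et al. (2012), who compared the hypothesis classes of the different approaches. They showed that, up to logarithms, the direct machine has combinatorial dimension $kn$ and all-pairs has dimension $k^2n$. They also showed that codes of length $\ell$ with randomly assigned labels have large approximation error when $k\gg n\ell$. These results concern what fixed decoding rules can express. Ours concern the classifiers that training returns, and they hold for all codes and decoders on a single distribution. We borrow two ideas from the study of binary problems. A small, well-placed part of a distribution can control a convex learner (Long and Servedio, 2010; Ben-David et al., 2012), and the kink of the hinge loss can make weights vanish exactly (Rifkin et al., 1999).

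## 2. Preliminaries

The labels are $1,\dots,k$ with $k\ge3$, and $q=k(k-1)/2$ is the number of pairs. We write $[a]_+=\max\{a,0\}$. A matrix $M$ with rows $M_r\in\mathbb R^n$ predicts $\arg\max_r M_r\cdot x$. Its error on an example is at most

$$L_M(x,y)=\max_{r\ne y}\,[1-(M_y-M_r)\cdot x]_+ .$$

The *direct machine* minimizes $\frac\beta2\|M\|^2+\sum_i L_M(x_i,y_i)$, where $\|M\|$ is the Frobenius norm. A distribution is *separable* if $L_M=0$ almost surely for some $M$.

A *column* is a vector $c\in\{-1,0,1\}^k$ that contains both signs. It is a *pair column* if it has exactly two nonzero entries. The binary SVM for a column $c$ and a constant $\beta>0$ is the unique minimizer of

$$J(w)=\frac\beta2\|w\|^2+\sum_{i}|c_{y_i}|\,[1-c_{y_i}w\cdot x_i]_+ . \tag{1}$$

It lies in the span of the examples it uses and satisfies

$$\|w\|^2\le 2J(0)/\beta . \tag{2}$$

As in Crammer and Singer (2001), there is no bias term; biases are admitted in Section 6. *Training on a distribution* means replacing the sum by an expectation. On a finite sample we also allow $\beta=0$, meaning the limit as $\beta\downarrow0$. This is the least-norm minimizer of the loss, which on separable data is the hard-margin solution.

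A *reduction* of length $\ell$ is a list of $\ell$ columns, each with its own $\beta$. Repetitions are allowed. A *decoder* is any measurable function from the outputs $(w_1\cdot x,\dots,w_\ell\cdot x)$ to the labels. It may depend on the sample and on the distribution. Voting, loss-based decoding, stacking, and selection from the list by cross-validation are all decoders.

We use three standard facts. Gaussian matrices have independent $N(0,1)$ entries.

* **F1** (Hoffman, 1952). If $H$ is a finite sum of functions $[f\cdot w]_+$, then $H(w)\ge\kappa\,\mathrm{dist}(w,\{H=0\})$ for some $\kappa>0$ and all $w$.
* **F2** (Davidson and Szarek, 2001). With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ Gaussian matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$.
* **F3** (Gordon, 1988; Amelunxen et al., 2014). For a closed convex cone $\mathcal C$, let $\Delta(\mathcal C)$ be the expected squared norm of the projection of a standard Gaussian vector on $\mathcal C$. If $Z$ is Gaussian with $N$ columns, then with probability at least $1-e^{-t^2/2}$ we have $\|Z^\top\alpha\|\ge(\sqrt{N-1}-\sqrt{\Delta(\mathcal C)}-t)\|\alpha\|$ for all $\alpha\in\mathcal C$. The quantity $\Delta$ is additive over products. For the nonincreasing sequences of length $j$ it equals $1+\frac12+\dots+\frac1j$.

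In our constructions the space is an orthogonal sum of blocks, and a superscript, as in $w^u$, denotes the part of a vector in one block.

## 3. Constructing problems that no output code solves

Fix an integer $2\le s\le k$ and $0<\epsilon<1$, and let $\eta=(s-1)/(k-1)$. The distribution has two kinds of examples. The *probes* carry almost all the mass, and classifying them requires a certain block $u$. The rare *anchors* keep every binary machine from using this block.

We use orthonormal vectors $t_r,v_r,u_r$ for $r=1,\dots,k$. To draw a probe, choose a uniform set $T$ of $s$ labels, a uniform label $y\in T$, and an independent uniform $\zeta\in[-1/\epsilon,1/\epsilon]^k$. The instance is

$$x=\delta\Big(\sum_{r\in T}t_r-\sum_{r\in T\setminus\{y\}}v_r+\sum_r\zeta_r(v_r+u_r)\Big).$$

With each class $a$ we associate the following $2k+3$ vectors $f$:

$$Kt_r \text{ and } Kv_r\ \ (r\ne a),\qquad \pm K\sum_r t_r,\qquad \pm K\sum_r v_r,\qquad \frac\eta k\,v_a .$$

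For each such pair $(a,f)$ we add a new unit coordinate vector $h$ and three anchors, all labeled $a$:

$$h\ \ (\text{mass }2\lambda),\qquad -h\ \ (\text{mass }\lambda),\qquad h-(\delta/\lambda)f\ \ (\text{mass }\lambda).$$

We choose $\lambda$ so that the anchors have total mass $\epsilon/2$. The probes have the remaining mass $\mu$. We choose $\delta>0$ so that every probe has norm at most $\frac12\sqrt{\lambda/(2k)}$.

To choose $K$, define for a column $c$ and $W\in\mathbb R^k$

$$H_c(W)=\sum_a\Big(\sum_{r\ne a}[c_aW_r]_++|c_a|\,\Big|\sum_rW_r\Big|\Big),\qquad \mathcal C_c=\{H_c=0\}.$$

By F1 there is a $K$, depending only on $k$, such that $KH_c(W)\ge2\sqrt k\,\mathrm{dist}(W,\mathcal C_c)$ for all $c$ and $W$.

If $W\in\mathcal C_c$, then its entries sum to zero, and $W_r=0$ unless $r$ is the only class of its sign in $c$. Hence $\mathcal C_c=\{0\}$ unless $c$ is a pair column. For a pair column $\mathcal C_c=\{\tau c:\tau\ge0\}$.

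**Theorem 1** *Let all machines be trained on the distribution above. For all sufficiently small $\beta$, the direct machine has expected loss, and hence error, at most $\eta+\epsilon$. Every reduction, of any length and with any decoder, has accuracy at most*

$$\frac1{1+(k-1)\eta}+\epsilon .$$

**Proof** Let $M_r=(t_r+v_r-u_r)/\delta$. On a probe, $M_r\cdot x$ is $1$ for $r=y$ and $0$ otherwise, so there is no loss. The loss on an anchor is at most $1$, except for the anchor that contains $f=(\eta/k)v_a$, where it is $1+\eta/(k\lambda)$. Thus $\mathbb E L_M\le\eta+\epsilon/2$. The direct machine has expected loss at most $\mathbb EL_M+\frac\beta2\|M\|^2$, which gives the first claim.

We next show that every binary SVM $w$ has $w^u=0$. There are two cases.

The first case is $\beta>\lambda$. By Eq. (2), $\|w\|^2\le2/\lambda$, so $|w\cdot x|\le1/2$ on all probes. Their loss is therefore affine near $w$. The block $u$ appears only in probes and has mean zero given the label. So the gradient of $J$ in this block is $\beta w^u$, and $w^u=0$.

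The second case is $\beta\le\lambda$. Consider the anchors of a pair $(a,f)$ with $c_a\ne0$. Put $\tau=c_aw\cdot h$ and $\phi=(\delta/\lambda)c_aw\cdot f$. The terms of $J$ that involve $\tau$ are

$$\tfrac\beta2\tau^2+2\lambda[1-\tau]_++\lambda[1+\tau]_++\lambda[1-\tau+\phi]_+ .$$

At $\tau=1$ the left derivative is at most $\beta-\lambda\le0$ and the right derivative is at least $\beta$. The minimum is thus at $\tau=1$, and it equals a constant plus $\delta[c_aw\cdot f]_+$.

We eliminate all the coordinates $h$ in this way and write $W=\delta w$ for the other three blocks. Up to a constant, the objective becomes

$$\begin{aligned}&\frac{\beta}{2\delta^2}\|W\|^2+KH_c(W^t)+KH_c(W^v)+\frac\eta k\sum_a[c_aW^v_a]_+\\ &\quad+\mu\,\mathbb E\,|c_y|\Big[1-c_y\Big(\sum_{r\in T}W^t_r-\sum_{r\in T\setminus\{y\}}W^v_r+(W^v+W^u)\cdot\zeta\Big)\Big]_+ .\end{aligned} \tag{3}$$

Let $J_0$ be this expression with $\zeta$ replaced by $0$. By Jensen's inequality $J_0$ is a lower bound on Eq. (3), and the two agree when $W^v=W^u=0$. It therefore suffices to show that the unique minimizer of $J_0$ has $W^v=W^u=0$.

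The block $W^u$ appears only in the regularizer of $J_0$, so it vanishes. Now project $W^t$ or $W^v$ on the cone $\mathcal C_c$. This does not increase the norm. The last two terms of $J_0$ are together $2\sqrt k$-Lipschitz in each block, so by the choice of $K$ the projection does not increase $J_0$. Hence both blocks lie in $\mathcal C_c$, and we are done unless $c$ is a pair column.

For the pair $\{a,b\}$ we have $W^v=\omega c$ with $\omega\ge0$. Replacing $\omega$ by $0$ lowers the fourth term by $2\omega\eta/k$. It raises the hinge loss by at most $\omega$, and only when $y\in\{a,b\}\subseteq T$. This event has probability $\frac2k\cdot\frac{s-1}{k-1}=2\eta/k$. So the replacement does not increase $J_0$, and $\omega=0$.

We have shown that on a probe all the outputs are functions of $T$ and $\zeta+\mathbf 1_y$, where $\mathbf 1_y$ is the $y$th unit vector. The law of $\zeta+\mathbf 1_y$ is within total variation $\epsilon/2$ of the law of $\zeta$. Given $T$, the label is uniform over $s$ values. Thus a decoder is correct on a probe with probability at most $1/s+\epsilon/2$. The anchors add at most $\epsilon/2$, and $s=1+(k-1)\eta$. ■

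Taking $s$ near $\sqrt k$ gives the problems described in the introduction. Joint training alone does not solve them. The Weston–Watkins machine, which we also take without biases, is obtained by replacing the maximum in $L_M$ with a sum.

**Corollary 2** *For every $\beta>0$, the Weston–Watkins machine trained on the same distribution has accuracy at most $1/s+\epsilon$.*

**Proof** The rows of its solution sum to zero. For such matrices $\|M\|^2=\frac1k\sum_{a<b}\|M_a-M_b\|^2$. The objective is then the sum over all pairs of Eq. (1), with constant $\beta/k$, evaluated at $M_a-M_b$.

If $\beta/k>\lambda$, then $\|M_a-M_b\|^2\le2k/\lambda$. The loss of the probes is affine near $M$, and as before the block $u$ is not used.

If $\beta/k\le\lambda$, the proof of Theorem 1 shows that the SVM of the pair $\{a,b\}$ is $A_a-A_b$. Here $A_a$ is a multiple of $t_a$, with the same coefficient for all classes, plus the sum of the vectors $h$ of class $a$. The centered matrix $A$ minimizes every summand, so it is the solution. Again $u$ is not used, and the bound follows as above. ■

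## 4. Decoding the all-pairs machine

We now show that the bound of Theorem 1 is exact. Let $w_{ab}=-w_{ba}$ be the SVM that separates $a$ from $b$. The total loss of a label $a$ on an instance $x$ is

$$\Lambda_a(x)=\sum_{b\ne a}[1-w_{ab}\cdot x]_+ .$$

Since $[1-t]_++[1+t]_+\ge2$, any $j$ labels have total loss at least $j(j-1)$. So few labels can have small loss at once, and this suggests a decoder.

**Theorem 3** *Let a distribution satisfy $\inf_M\mathbb EL_M\le\eta$, and let $\epsilon>0$. For all sufficiently small $\beta$, the all-pairs reduction trained on it has a decoder with accuracy at least $1/(1+(k-1)\eta)-\epsilon$.*

**Proof** Let $s=1+(k-1)\eta$, which need not be an integer. Compare each $w_{ab}$ with $M_a-M_b$ in Eq. (1) and sum over the pairs. This gives

$$\mathbb E\Lambda_y(x)\le(k-1)\mathbb EL_M+\frac\beta2\sum_{a<b}\|M_a-M_b\|^2 .$$

For a suitable $M$ and small $\beta$, the right side is at most $s-1+\epsilon$.

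Let $P_a(x)=[2s-1-\Lambda_a(x)]_+/s^2$. If $j$ of these numbers are positive, their sum is at most

$$\frac{j(2s-1)-j(j-1)}{s^2}=\frac{j(2s-j)}{s^2}\le1 .$$

A randomized decoder can therefore output each label $a$ with probability at least $P_a(x)$. Its accuracy is at least $(2s-1-\mathbb E\Lambda_y)/s^2\ge1/s-\epsilon$. Some fixed value of its random seed does as well. ■

## 5. Separable problems

The anchors of Section 3 are noisy. Without noise all-pairs succeeds eventually, and the question is how many examples it needs. We first record the standard leave-one-out bounds (see Vapnik, 1998).

**Theorem 4** *On $m$ examples from a separable distribution in $\mathbb R^n$, the hard-margin direct machine has expected error at most $kn/(m+1)$. Hard-margin all-pairs with voting has expected error at most $qn/(m+1)$.*

**Proof** Train on $m+1$ examples. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, the direct solution is a nonnegative combination of at most $kn$ active constraint vectors. Deleting an example that supplies none of them leaves the solution unchanged, so that example is still classified correctly. Exchangeability gives the first bound. Each pair machine is determined in the same way by at most $n$ examples. After any other example is deleted, its label still wins all its comparisons and hence the vote. ■

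We now construct a distribution on which no reduction improves on the second bound. The blocks are $z\in\mathbb R^N$, $o\in\mathbb R^k$ with basis $o_1,\dots,o_k$, unit vectors $t_r,h_r$ for the classes, and unit vectors $p_e$ for the pairs. Thus $n=N+3k+q$. For $e=\{a,b\}$ with $a<b$, let $d_e=(o_a-o_b)/\sqrt2$. Let $d_e^\perp$ be its orthogonal complement in the block $o$, and fix an orthonormal basis $\mathcal B_e$ of $d_e^\perp$. Let $U$ be a $k\times N$ matrix with orthonormal rows $U_r$. We set

$$R=100mn,\quad \delta=R^{-1},\quad \nu=R^{-2},\quad \theta=R^{-6},\quad \gamma=\frac1{70k},\quad \mu=\min\Big\{\frac34,\frac{qN}{32m}\Big\}.$$

With probability $\mu$ we draw a probe. It has a uniform *type* $e=\{a,b\}$, a uniform sign $\sigma$, and a standard Gaussian $z\in\mathbb R^N$. Its label is $a$ if $\sigma=1$ and $b$ otherwise. Its instance is

$$x=\delta(t_a+t_b)+\theta z+\theta(\sigma\gamma d_e-Uz),$$

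where the last term lies in the block $o$. Otherwise we draw one of the following anchors:

* For each class $a$, the instances $\nu t_a$, $h_a$ and $h_a\pm o_r$ $(r=1,\dots,k)$, labeled $a$.
* For each pair $e=\{a,b\}$, the instance $p_e-\theta d_e$, labeled $b$.
* For each pair $e=\{a,b\}$, the instances $p_e+\theta d_e$ and $p_e+\theta d_e\pm f$ $(f\in\mathcal B_e)$, labeled $a$.

The anchors are equally likely, except that $p_e+\theta d_e$ has double weight. Each has probability at least $1/(8k^3)$.

The rows $M_r=3(t_r+h_r+\sum_{e\ni r}p_e)+o_r+U_r$ give the correct label a lead of at least $\theta\gamma$ on every example. Hence the distribution is separable.

Let $Z_e$ be the matrix whose rows are the vectors $z$ of the sampled probes of type $e$. We call a sample *typical* if:

* every anchor appears, and $p_e+\theta d_e$ appears more often than $p_e-\theta d_e$ for each $e$;
* each $Z_e$ has at most $N/16$ rows, and its singular values lie in $[\sqrt N/2,\,2\sqrt N]$.

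From now on $C$ is a sufficiently large absolute constant. If $n\ge Ck^2$ and $m\ge Ck^3\ln k$, then Chernoff's bound and F2 show that the sample is typical with probability at least $9/10$. In a typical sample every probe has $\|z\|\le2\sqrt N$, so its part in the block $o$ has norm at most $3\theta\sqrt N$.

Classifying probes requires knowledge of $U$. The next lemma says that a binary machine either ignores $U$ or sees it through probes of one type only. We call a binary SVM *local* if its column is a pair column and $\beta\le R\theta$.

**Lemma 5** *Let the sample be typical. A local SVM for the pair $e$ is unchanged if the probes of all other types are deleted. For every other binary SVM, $w^z$ is unchanged if the block $o$ is deleted from all instances.*

**Proof** We may assume $\beta>0$, since the case $\beta=0$ follows by taking limits. We consider three cases.

The first case is $\beta>1$. Probes have norm at most $2\delta$, and $\|w\|\le\sqrt{2m}$. So $|w\cdot x|<1$ on all probes, which gives $w^z=(\theta/\beta)\sum_ic_{y_i}z_i$, summed over the probes. The same holds without the block $o$.

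The second case is that $\beta\le1$ and the machine is not local. We show that $w^o=0$, which implies the claim. Let $\tilde J$ be the objective after we delete the $o$-parts of the probes and the terms $\pm\theta d_e$ of the anchors. Then

$$|J(w)-\tilde J(w)|\le3m\theta\sqrt N\,\|w^o\| . \tag{4}$$

Consider a coordinate $h_a$ or $p_e$ that occurs in the binary problem. Let $\tau$ be its weight, taken with the appropriate sign. The terms of $\tilde J$ that involve $\tau$ have the form

$$\Phi(\tau)+\sum_j[1-\tau\pm w\cdot f_j]_+,\qquad \Phi(\tau)=\tfrac\beta2\tau^2+A[1-\tau]_++B[1+\tau]_+ .$$

Typicality gives $A\ge B+1$, and each $f_j$ that occurs does so with both signs. Moreover, $B\ge1$ for the coordinate $p_e$ when $c$ gives opposite signs to the two classes of $e$.

At $\tau=1$ the left derivative of $\Phi$ is $\beta-A+B\le0$ and the right derivative is $\beta+B$. Let $\omega=\max_j|w\cdot f_j|$, or $\omega=0$ if the sum is empty. Since $[\tau-1]_++[1-\tau+\omega]_+\ge\omega$, these terms are at least

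$$\Phi(1)+\min\{1,\beta+B\}\,\omega . \tag{5}$$

Let $w'$ be obtained from $w$ by setting $w^o=0$ and every such $\tau$ to $1$. At $w'$ these terms equal $\Phi(1)$, and $J(w')=\tilde J(w')$.

If $c$ is a pair column, then $\beta>R\theta$. Eq. (5) for a coordinate $h_a$ gives $\tilde J(w)-\tilde J(w')\ge R\theta\|w^o\|/\sqrt k$. Otherwise $c$ splits two different pairs $e,e'$. Since $|d_e\cdot d_{e'}|\le1/2$, the projection of $w^o$ on $d_e^\perp$ or on $d_{e'}^\perp$ has norm at least $\|w^o\|/2$. Eq. (5) then gives $\tilde J(w)-\tilde J(w')\ge\|w^o\|/(2\sqrt k)$. If $w^o\ne0$, either gain exceeds the bound in Eq. (4), contradicting the optimality of $w$.

The third case is a local machine for $e=\{a,b\}$, say with $c_a=1$ and $c_b=-1$. Let $w$ be the solution after the probes of other types are deleted. The remaining examples have zero loss under the following vector:

* its part in the block $o$ is $d_e/\theta$;
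* its part in the block $z$ is $(U^\top d_e+(1-\gamma)Z_e^{+}\sigma)/\theta$, where $\sigma$ lists the signs of the probes and $Z_e^+$ is the pseudoinverse;
* for $r\in e$, its weights are $c_r/\nu$ on $t_r$, $2c_r/\theta$ on $h_r$, and $3c_r/\theta$ on each $p_{e'}$ with $r\in e'\ne e$.

All its other weights are zero. Its norm is at most $5\sqrt k/\theta$, and so $\|w\|\le5\sqrt k/\theta$.

We claim that $c_rw\cdot t_r\ge1/\nu$ for both $r\in e$. Move $w$ along $t_a-t_b$. This leaves the scores of the remaining probes unchanged and increases no loss. If the claim fails, the loss of an anchor $\nu t_r$ falls at rate $\nu$. By Eq. (2) the regularizer grows at rate at most $\sqrt2\beta\|w\|\le2\sqrt{mR\theta}<\nu$. This contradicts optimality and proves the claim.

Also $w\cdot t_r=0$ for $r\notin e$, since no remaining example of the two classes uses $t_r$. Every deleted probe of class $a$ or $b$ therefore has margin at least

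$$\delta/\nu-5\theta\sqrt N\,\|w\|\ \ge\ R-25\sqrt{kN}\ \ge\ 1 .$$

The deleted probes have zero loss at $w$, so $w$ also solves the full problem. ■

Each local machine does learn something about $U$, and a decoder could try to cancel their errors against one another. The following lemma rules this out. Its proof is given in App. A.

**Lemma 6** *Let $N\ge\frac C2(\ell^2+k^2)$. Let $Z_e$ be $q$ independent Gaussian matrices with $N$ columns and at most $N/16$ rows. Let $U$ be an independent, uniformly random $k\times N$ matrix with orthonormal rows. Let $P$ be a subspace of dimension at most $\ell$ that depends only on the matrices $Z_e$. For each $e$, let $V_e(Z_e,U)$ be a subspace of the row space of $Z_e$ of dimension at most $\ell_e$, where $\sum_e\ell_e\le\ell$. Assume that $V_e(Z_eQ^\top,UQ^\top)=QV_e(Z_e,U)$ for all orthogonal $Q$. Then, with probability at least $9/10$, every unit vector in the row space of $U$ is at distance at least $1/(7k)$ from $P+\sum_eV_e$.*

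We are now ready to prove the lower bound.

**Theorem 7** *Let $n\ge C(\ell^2+k^2)$ and $m\ge Ck^3\ln k$. There is a separable distribution in $\mathbb R^n$ with the following property. For every reduction of length $\ell$, with probability at least $4/5$ over a sample of size $m$, every decoder has error at least*

$$\min\Big\{\frac13,\ \frac{k^2n}{500\,m}\Big\}.$$

**Proof** Training commutes with rotations of the block $z$. The probability in question is therefore the same for every $U$, and we may take $U$ to be uniformly random.

Condition on the anchors, types and labels in the sample. Let $P$ be spanned by the $z$-parts of the non-local machines of the reduction, trained without the block $o$. It does not depend on $U$. Let $V_e$ be spanned by the $z$-parts of the local machines for $e$, trained without the probes of other types. These subspaces satisfy the assumptions of Lemma 6 whenever each type has at most $N/16$ probes.

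By Lemma 5, on a typical sample $P+\sum_eV_e$ contains $w_j^z$ for every $j$. Let $\Pi$ be the orthogonal projection on this space. With probability at least $4/5$ the sample is typical and

$$U(I-\Pi)U^\top\succeq(7k)^{-2}I . \tag{6}$$

On a new probe, all outputs are determined by $e$, $\Pi z$ and $\sigma\gamma d_e-Uz$. The first two are independent of $\sigma$. Given them and $\sigma$, the third is Gaussian with mean $\sigma\gamma d_e-U\Pi z$ and the covariance in Eq. (6). The laws for $\sigma=1$ and $\sigma=-1$ are thus within total variation $7k\gamma=1/10$. Every decoder errs on a probe with probability at least $0.45$, so its error is at least $0.45\mu$. The bound follows from $q\ge k^2/3$ and $N\ge n/2$. ■

At $m=\lfloor k^2n/500\rfloor$, the direct machine has expected error $O(1/k)$, while each reduction most likely has error at least $1/3$. Some restriction on $\ell$ is natural here, since $n$ linearly independent outputs determine $x$ and our decoders know the distribution. For large $n$ the list may contain all the columns at once, each with a grid of values of $\beta$.

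## 6. Other binary learners

The previous constructions use the kink of the hinge loss. When the decoder reads binary decisions, the lower bound holds far more generally. Call $w$ *convexly trained* if, together with some bias $b$, it minimizes

$$\frac\beta2\|w\|^2+\sum_i\varphi_{y_i}(w\cdot x_i+b)$$

for some $\beta>0$ and convex functions $\varphi_1,\dots,\varphi_k:\mathbb R\to\mathbb R$. The bias may be optimized or held fixed. The functions $\varphi_r$ encode the column, the loss and any class weights, so logistic regression and regularized least squares are included.

We need only one property of such vectors. By stationarity, $w=\sum_i\alpha_ix_i$ with $-\beta\alpha_i\in\partial\varphi_{y_i}(w\cdot x_i+b)$. Hence

$$y_i=y_j\ \text{ and }\ w\cdot x_i<w\cdot x_j\quad\Longrightarrow\quad\alpha_i\ge\alpha_j . \tag{7}$$

**Theorem 8** *Let $n\ge Ck^2\ln k$, and let $m,\ell\ge1$. There is a separable distribution in $\mathbb R^n$ for which the following holds with probability at least $4/5$ over a sample of size $m$. For all convexly trained $w_1,\dots,w_\ell$ and all thresholds $b_1,\dots,b_\ell$, every function of the signs of $w_j\cdot x+b_j$ has error at least $\min\{1/3,\,k^2n/(500m)\}$.*

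**Proof** We use the blocks $z$ and $o$, the vectors $p_e$, and one more unit vector $p_0$, so that $n=N+k+q+1$. Let $\mu$ be as in Section 5 and let $\gamma=1/(10\ell n^9)$. With probability $1-\mu$ the example is $(p_0,1)$. Otherwise we draw $e$, $\sigma$, $z$ and the label as before, draw $\zeta$ uniformly from the unit ball of $d_e^\perp$, and form the probe

$$x=p_e+\sigma\gamma d_e+\zeta+z .$$

The rows $M_r=o_r+3\sum_{e\ni r}p_e$, with $p_0$ added to $M_1$, separate this distribution after scaling. Every one-dimensional marginal of $\zeta$ in $d_e^\perp$ has density at most $\sqrt k$.

With probability at least $9/10$ the sample has three properties:

* Each type has at most $N/16$ probes, so there are $m'\le n^2/16$ probes in all.
* Every probe has $\|z_i\|\le2\sqrt N$.
* For each $e$, any two probes of the same type $e'\ne e$ satisfy $|d_e\cdot(\zeta_i-\zeta_j)|\ge n^{-6}$.

For the last property, note that $d_e\cdot\zeta_i$ has density at most $2\sqrt k$. So it fails with probability at most $2q\sqrt k\,m'^2n^{-6}\le1/128$.

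Group the probes by type and label. Let $\mathcal C_e\subseteq\mathbb R^{m'}$ be the cone of vectors that are nonincreasing in $d_e\cdot\zeta_i$ within each group whose type is not $e$. This cone does not depend on the matrix $Z$ of all the vectors $z_i$. By F3,

$$\Delta(\mathcal C_e)\le N/16+2q(1+\ln n)\le N/8 .$$

We apply F3 with $t=\sqrt N/10$. With overall probability at least $4/5$ we then also have

$$\|Z^\top\alpha\|\ge\tfrac12\sqrt N\,\|\alpha\|\qquad\text{for all $e$ and all }\alpha\in\pm\,\mathcal C_e . \tag{8}$$

Let $w$ be convexly trained, and let $\tilde w_e$ be its projection on the sum of $d_e^\perp$ and the block $z$. We claim that

$$|w\cdot d_e|\le n^8\|\tilde w_e\|\qquad\text{for all } e. \tag{9}$$

Suppose not, and rescale so that $|w\cdot d_e|=1$ and $\|\tilde w_e\|<n^{-8}$. Within a group of type $e'\ne e$, the difference $w\cdot(x_i-x_j)$ equals $(w\cdot d_e)\,d_e\cdot(\zeta_i-\zeta_j)$ up to an error of $n^{-8}(2+4\sqrt N)<n^{-6}$. The two therefore have the same sign. By Eq. (7), the vector $\alpha$ of coefficients of the probes lies in $\mathcal C_e$ or in $-\mathcal C_e$. Now $1=|w\cdot d_e|\le2\sqrt{m'}\|\alpha\|\le n\|\alpha\|/2$. Eq. (8) gives $\|w^z\|=\|Z^\top\alpha\|\ge\sqrt N/n$, which is a contradiction.

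On a new probe of type $e$, the score $w\cdot x$ is a constant plus $\sigma\gamma\,w\cdot d_e+\tilde w_e\cdot(\zeta+z)$. If $\tilde w_e=0$, then by Eq. (9) the score does not depend on $\sigma$. Otherwise the last term has density at most $\sqrt{2k}/\|\tilde w_e\|$. By Eq. (9), reversing $\sigma$ changes a given thresholded output with probability at most $2\gamma n^8\sqrt{2k}\le1/(10\ell)$.

Thus, with probability at least $9/10$ over $(e,\zeta,z)$, all $\ell$ signs are the same for the two labels. The error is again at least $0.45\mu$. ■

The theorem holds for all convexly trained vectors at once. It therefore covers codes, label trees and decision graphs that are designed after the sample is seen. Since Eq. (9) is preserved under limits, it also covers hard-margin machines.

## 7. Summary

We have shown that no output code and no decoder recovers the guarantees of the direct multiclass machine from independently trained binary SVMs. With noise, the guaranteed accuracy falls from $1-\eta$ to $1/(1+(k-1)\eta)$. Without noise, the required sample size grows by a factor of order $k$. In both settings all-pairs is an optimal code.

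These are worst-case statements about machines that share a feature space. They do not say that the direct machine wins on every problem, since all-pairs can represent classifiers that it cannot. Two questions remain open. One is whether the bounds for real-valued decoders persist with biases or smooth losses. The other is whether a comparable gap holds for efficient binary learners that may use richer hypotheses.

## Appendix A. Proof of Lemma 6

Call a family of subspaces *spread* if $\|\sum_iu_i\|^2\ge\frac14\sum_i\|u_i\|^2$ whenever each $u_i$ lies in the $i$th subspace. Independent, uniformly random subspaces of $\mathbb R^{N'}$ with total dimension at most $N'/100$ are spread with probability at least $1-2e^{-N'/50}$. To see this, generate them by disjoint sets of columns of one Gaussian matrix. By F2 its singular values lie in $[0.7\sqrt{N'},1.3\sqrt{N'}]$ with that probability.

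Let $\rho=1/(7k)$, and assume that the conclusion of the lemma fails with probability greater than $1/10$. Keep the same matrices $Z_e$ and draw $40\ell$ independent copies $U^{(j)}$ of $U$. The expected number of copies for which the conclusion fails exceeds $4\ell$. Hence, with probability at least $1/20$, it fails for at least $2\ell$ copies.

Let $G$ be the sum of the row spaces of all the copies, so $\dim G\le40k\ell\le N/100$. Let $\Gamma$ be the orthogonal projection on $G$, and let $\bar V_e=\sum_jV_e(Z_e,U^{(j)})$. We use three events.

(a) *The row spaces of the copies are spread.* They are independent and uniform, so the observation above applies.

(b) *For each $e$ and each $v$ in the row space of $Z_e$, we have $\|\Gamma v\|\le\|v-\Gamma v\|$.* Write $v=Z_e^\top\alpha$ and apply F2, with $t=\sqrt N/10$, to the restrictions of $Z_e$ to $G$ and to $G^\perp$. The left side is at most $0.45\sqrt N\|\alpha\|$ and the right side is at least $0.6\sqrt N\|\alpha\|$.

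(c) *The subspaces $(I-\Gamma)\bar V_e$ are spread.* Given the copies, these subspaces are independent. By the assumption on $V_e$, the law of each is invariant under the orthogonal maps that fix $G$ pointwise. So each is uniform in $G^\perp$, given its dimension. Their total dimension is at most $40\ell^2$, and the observation applies again.

The probability that one of these events fails is at most $(4q+4)e^{-N/200}<1/20$. There is thus an outcome in which all three hold and $2\ell$ copies fail. For each of these copies write

$$g_j=\pi_j+v_j+r_j ,$$

where $g_j$ is a unit vector in the row space of $U^{(j)}$, $\pi_j\in P$, $v_j\in\sum_e\bar V_e$ and $\|r_j\|<\rho$.

The space $P$ is common to all the copies. Hence the vectors $\lambda\in\mathbb R^{2\ell}$ with $\sum_j\lambda_j\pi_j=0$ form a subspace of dimension at least $\ell$. The map $\lambda\mapsto\sum_j\lambda_jr_j$ has squared Frobenius norm less than $2\ell\rho^2$. So this subspace contains a unit vector $\lambda$ with $\|\sum_j\lambda_jr_j\|<\sqrt2\rho$.

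Let $g=\sum_j\lambda_jg_j\in G$. By (a), $\|g\|\ge1/2$. On the other hand, $g$ is within $\sqrt2\rho$ of a sum $\sum_e\bar v_e$ with $\bar v_e\in\bar V_e$. Let $u_e=(I-\Gamma)\bar v_e$. Projecting on $G^\perp$ gives $\|\sum_eu_e\|<\sqrt2\rho$. Projecting on $G$ and using (b) and then (c) gives

$$\|g\|\le\sqrt2\rho+\sum_e\|u_e\|\le\sqrt2\rho+2\sqrt q\,\Big\|\sum_eu_e\Big\|\le(\sqrt2+2k)\rho<\frac12 .$$

This contradiction proves the lemma. ■
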